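\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumerate,booktabs,cite}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\theoremstyle{remark}\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\glin}{\gamma^*_{\rm lin}}
\DeclareMathOperator{\LIM}{LIM}

\begin{document}

\title{\Large\bf Minimax Output Synchronization from Data with Small Polytopic Uncertainty:\\ Midrange Protocols and the Jung Constant of the Leader}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-driven synchronization protocols for heterogeneous multi-agent systems (MASs) are often built on approximate solutions of the regulator equations. This paper asks whether the most accurate protocol has that form. We consider an oscillating leader and stabilizable square linear followers without zeros on the unit circle. Each follower measures its state online, but its output is recorded only offline, under polytopic noise. When the set of data-consistent systems is small, the least worst-case ultimate error over all causal protocols with bounded signals is half the diameter of a data-based error polytope, up to a second-order term. An explicit midrange protocol attains this value, in general by injecting frequencies that the leader does not have. Linear time-invariant protocols attain, to the same order, only the Chebyshev radius. The ratio of radius to half-diameter is at most the Jung constant $J<2$ of the space of leader signals. Under uniform measurement noise and suitable excitation and rank conditions, both errors decay as the inverse of the data length, and their ratio is close to $J$ with nonvanishing probability. For a leader with matrix $S\in\R^{n_0\times n_0}$ that moves on one orbit exciting all its modes, we prove a dichotomy: $J=1$ if $S^{n_0}=\pm I$, and $J\ge 9/8$ otherwise. If the orbit is not periodic, the sharp bound is $J\ge2/\sqrt3$.
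\end{abstract}

\section{Introduction}

In a heterogeneous multi-agent system (MAS), agents of different orders cannot agree on a state, so they are asked to agree on an output. The model-based solution is classical \cite{Francis,Wieland,Su}. Each follower estimates the leader's state through the network. It then maps this estimate to a steady state of its own, using the matrices $(\Pi_i,\Gamma_i)$ that solve the regulator equations.

Data-driven designs have inherited this structure. With exact data, the regulator equations can be solved without a model \cite{Trentelman,Jiao}. With unknown noise, they generally have no solution common to all data-consistent systems. Li \emph{et al.} \cite{Li} describe the noise by polytopes, minimize the residual of the equations, and bound the resulting tracking error. Later work removes the error by feeding an exact online measurement of it to an internal model \cite{LiuIM,Bisoffi}, and a predictive controller gives an ultimate bound when the measurement is noisy \cite{LiuPC}. Robust linear feedforward design has also been studied for given uncertainty sets \cite{Cerone,Pipeleers}.

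To our knowledge, none of these works determines how accurately a follower can synchronize with the information used in \cite{Li}, namely noisy offline data, its own state, and a leader estimate. In particular, it has not been asked whether the regulator equations are the right equations to approximate. Every pair $(\Pi_i,\Gamma_i)$ makes the follower oscillate at the leader's frequencies only. Since all agents are linear, further frequencies would seem only to add error.

We show that they can reduce it, and we determine by how much and for which leaders. The reason is that polytopic noise leaves an asymmetric set of consistent systems. At each instant, the best target is the midpoint of the interval of possible outputs. These midpoints need not form a signal that the leader could generate.

Several ideas used here come from elsewhere. Midpoint estimates and the radius and diameter of information are standard in set-membership estimation \cite{Milanese}. Packel \cite{Packel} showed the value of enlarging the range of an estimator to a space of continuous functions, and Jung's theorem was recently used for reconstruction from linear queries \cite{Filmus}. Injecting a third harmonic to lower a peak is familiar from power converters \cite{Houldsworth}. Nonlinear control is also known to improve peak-to-peak disturbance rejection for known linear plants \cite{Stoorvogel}.

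Our results concern square followers without zeros on the unit circle, whose consistent sets are small. They are as follows.
\begin{enumerate}[c1)]
\item We find, up to a second-order term, the minimax error over all causal protocols and over all linear ones, together with protocols that attain them (Theorem~\ref{thm:main}).
\item We show that, to leading order, the largest ratio of the two errors is a Jung constant. Under excitation and rank conditions, independent uniform noise approaches this ratio with nonvanishing probability (Theorem~\ref{thm:random}).
\item For a leader on one orbit, we show that linear protocols lose nothing to leading order if $S^{n_0}=\pm I$, and that for every other leader their worst-case loss factor is at least $9/8$ (Theorem~\ref{thm:gap}).
\end{enumerate}

\emph{Notation.} The symbol $\|\cdot\|$ denotes the maximum norm of a vector and the induced norm of a matrix. For a continuous function $f$ on a compact set $\X$, let $\|f\|_\X=\max_{s\in\X}\|f(s)\|$. A matrix $M$ is identified with the function $s\mapsto Ms$. We write $\otimes$ for the Kronecker product, ${\rm col}$ for vertical stacking, and $\mathrm j$ for the imaginary unit.

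\section{Preliminaries and Problem Formulation}

\subsection{Agents and Communication Graph}

The followers $i=1,\ldots,N$ and the leader obey
\begin{align}
x_i(t+1)&=\bar A_ix_i(t)+\bar B_iu_i(t),& y_i(t)&=\bar C_ix_i(t),\label{eq:follower}\\
x_0(t+1)&=Sx_0(t),& y_0(t)&=Hx_0(t),\label{eq:leader}
\end{align}
with $x_i\in\R^{n_i}$, $x_0\in\R^{n_0}$, and $u_i,y_i,y_0\in\R^q$. Thus each follower is square. Only $S$ and $H$ are known. Let $a_{ij}\ge0$ be the weight of the link from follower $j$ to follower $i$, and $g_i\ge0$ that of the link from the leader.

\begin{assumption}[Graph]\label{as:graph}
Every follower can be reached from the leader along a directed path.
\end{assumption}

\begin{assumption}[Leader]\label{as:leader}
The eigenvalues of $S$ are simple and have modulus one, and $(S,H)$ is observable. The state $x_0(0)$ lies in a known compact set $\X$ that spans $\R^{n_0}$ and satisfies $S\X=\X$.
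\end{assumption}

\begin{assumption}[Followers]\label{as:follower}
Each $(\bar A_i,\bar B_i)$ is stabilizable, and
$\left[\begin{smallmatrix}\bar A_i-zI&\bar B_i\\ \bar C_i&0\end{smallmatrix}\right]$
is invertible for all $|z|=1$.
\end{assumption}

Unstable and nonminimum-phase followers are allowed. Each follower runs the distributed observer of \cite{Li}, with observer gain $S$:
\begin{equation}\label{eq:observer}
\eta_i(t+1)=S\,\frac{\eta_i(t)+\sum_ja_{ij}\eta_j(t)+g_ix_0(t)}{1+\sum_ja_{ij}+g_i}.
\end{equation}
The estimation errors evolve by $P\otimes S$, where $P$ is substochastic and is Schur by Assumption~\ref{as:graph}. Hence $\eta_i(t)-x_0(t)\to0$. The followers can therefore be treated one at a time, and we drop the index $i$.

The powers $S^t$, $t\in\mathbb Z$, are bounded, and $S^t\to I$ along a sequence of times $t\to\infty$. So, for continuous $f$,
\begin{equation}\label{eq:recurrence}
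\sup_{x_0(0)\in\X}\ \limsup_{t\to\infty}\|f(x_0(t))\|=\|f\|_\X .
\end{equation}

\subsection{Noisy Offline Data}

An experiment of length $\rho$ records the inputs, states, and outputs of
\begin{equation*}
\begin{split}
x(T+1)&=\bar Ax(T)+\bar Bu(T)+w(T),\\
y(T)&=\bar Cx(T)+v(T),\qquad 0\le T<\rho .
\end{split}
\end{equation*}
Let $U$, $X$, and $Y$ have columns $u(T)$, $x(T)$, and $y(T)$.

\begin{assumption}[Data]\label{as:data}
The noise samples lie in known polytopes, $w(T)\in\mathcal P_w$ and $v(T)\in\mathcal P_v$, and ${\rm col}(U,X)$ has full row rank.
\end{assumption}

The systems consistent with the data form the product $\Sigma=\Sigma_Z\times\Sigma_C$ of the polytopes
\begin{align*}
\Sigma_Z&=\{(A,B):x(T+1)-Ax(T)-Bu(T)\in\mathcal P_w\ \forall T\},\\
\Sigma_C&=\{C:y(T)-Cx(T)\in\mathcal P_v\ \forall T\}.
\end{align*}
Denote their diameters by $\delta_Z$ and $\delta_C$, and put $\delta=\max\{\delta_Z,\delta_C\}$.

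\subsection{Problem Statement}

As in \cite{Li}, online operation follows \eqref{eq:follower}, and $y$ is not measured online. A \emph{protocol} is any deterministic causal rule that computes $u(t)$ from the data and the histories of $x$ and $\eta$, and that keeps $x$ and $u$ bounded for every system in $\Sigma$ and all initial states. It may be nonlinear, time-varying, or adaptive. Its \emph{error} is
\[
\gamma=\sup\ \limsup_{t\to\infty}\|y(t)-y_0(t)\|,
\]
with the supremum over $\Sigma$, over $x_0(0)\in\X$, and over all other initial states.

A protocol is \emph{linear} if it is a finite-dimensional linear time-invariant system with input $(x,\eta)$ whose loop with the follower is Schur for every system in $\Sigma$. An example is $u=K(x-\Pi\eta)+\Gamma\eta$ from \cite{Li}, with any robustly stabilizing $K$ and any $(\Pi,\Gamma)$. Let $\gamma^*$ and $\glin$ be the infima of $\gamma$ over all protocols and over linear protocols.

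\begin{problem}[Minimax output synchronization]\label{prob}
Determine $\gamma^*$ and $\glin$ to leading order from the data, construct protocols that attain them, and find the leaders for which they can differ.
\end{problem}

\section{Minimax Data-driven Output Synchronization}

We first define the error polytope. We then reduce arbitrary protocols to nonlinear regulator equations, design the optimal protocols, and compare them.

Assumptions~\ref{as:graph}--\ref{as:data} hold throughout. Fix any $(\hat A,\hat B,\hat C)\in\Sigma$, which can be found by linear programming. We suppose that $\delta\le\delta_0$. The threshold $\delta_0>0$ and the constant $c$, which may change from line to line, depend only on the true follower, on $(S,H,\X)$, and on the vector $b$ fixed below. They do not depend on the data, on $\rho$, or on the chosen point of $\Sigma$. For small $\delta_0$, that point also satisfies Assumption~\ref{as:follower}.

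\subsection{Data-based Error Polytope}

Let $(\hat\Pi,\hat\Gamma)$ be the unique solution of the regulator equations
\begin{equation}\label{eq:regulator}
\hat\Pi S=\hat A\hat\Pi+\hat B\hat\Gamma,\qquad \hat C\hat\Pi=H .
\end{equation}
The residuals of the second equation form the polytope
\[
\V=\{C\hat\Pi-H:C\in\Sigma_C\},
\]
which contains $0$. For a compact set $\W$ of matrices with $n_0$ columns, define its half-diameter and Chebyshev radius by
\begin{align*}
d(\W)&=\tfrac12\max_{\Delta,\Delta'\in\W}\|\Delta-\Delta'\|_\X,\\
r(\W)&=\min_{M}\max_{\Delta\in\W}\|\Delta-M\|_\X ,
\end{align*}
where $M$ ranges over matrices. Write $d=d(\V)$ and $r=r(\V)$, and let $M_c$ be a minimizer for $\V$. The \emph{midrange} of $\V$ is the function $m:\R^{n_0}\to\R^q$ with components
\begin{equation}\label{eq:mid}
m_j(s)=\tfrac12\Big(\max_{\Delta\in\V}(\Delta s)_j+\min_{\Delta\in\V}(\Delta s)_j\Big).
\end{equation}
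It is continuous, odd, and piecewise linear. Each component is evaluated by two linear programs over $\Sigma_C$.

By the triangle inequality, every continuous $h$ satisfies
\begin{equation}\label{eq:center}
\max_{\Delta\in\V}\|\Delta-h\|_\X\ge d ,
\end{equation}
and equality holds for $h=m$. Since $0\in\V$, we also have
\begin{equation}\label{eq:sizes}
\|m\|_\X\le d,\qquad \|M_c\|_\X\le r\le2d\le c\delta_C .
\end{equation}

\subsection{Nonlinear Regulator Equations}

A general protocol need not have a steady state. The next lemma extracts one by averaging.

\begin{lemma}[Steady state of a protocol]\label{lem:average}
Let a protocol have error $\gamma<\infty$, and let $\tau>0$. Then there are continuous functions $\bx,\bu$ on $\X$ such that
\begin{align}
&\bx(Ss)=\hat A\bx(s)+\hat B\bu(s)&&\text{for all }s\in\X,\label{eq:ss1}\\
&\|C\bx-H\|_\X\le\gamma+\tau&&\text{for all }C\in\Sigma_C.\label{eq:ss2}
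\end{align}
If the protocol is linear, $\bx$ and $\bu$ can be taken linear.
\end{lemma}

\begin{proof}
Apply the protocol to $(\hat A,\hat B)$. The resulting states and inputs do not depend on $C$, and $(\hat A,\hat B,C)\in\Sigma$ for every $C\in\Sigma_C$. For a linear protocol, the Schur closed loop has a steady state that is linear in $x_0$, and \eqref{eq:recurrence} gives the claim.

In general, put $|a|_S=\sup_{t\in\mathbb Z}\|HS^ta\|$. By observability this is an $S$-invariant norm. Let $\kappa(a)=\max\{0,\tau-|a|_S\}$. Let $\LIM$ be a Banach limit, that is, a positive, shift-invariant linear extension of the limit to bounded sequences. For $s\in\X$, take one closed-loop trajectory with $x_0(0)=s$ and define, for $a\in\X$,
\begin{align*}
\nu_s(a)&=\LIM_t\,\kappa(a-S^ts),\\
\bx_s(a)&=\LIM_t\,\kappa(a-S^ts)\,x(t),\\
\bu_s(a)&=\LIM_t\,\kappa(a-S^ts)\,u(t).
\end{align*}
These functions are Lipschitz in $a$. Replacing $t$ by $t+1$ gives
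\[
\nu_s(Sa)=\nu_s(a),\qquad \bx_s(Sa)=\hat A\bx_s(a)+\hat B\bu_s(a).
\]
Whenever $\kappa(a-S^ts)>0$, we have $\|Ha-y_0(t)\|\le\tau$. Hence
\[
\|C\bx_s(a)-\nu_s(a)Ha\|\le(\gamma+\tau)\nu_s(a),\qquad C\in\Sigma_C .
\]

Finitely many points $S^{t_l}s$ form a $\tau/2$-net of the forward orbit of $s$ in the norm $|\cdot|_S$. Thus $\sum_l\nu_s(S^{t_l}s)\ge\tau/2$, and invariance gives $\nu_s(s)>0$. By compactness, some finite sum $\nu=\sum_k\nu_{s_k}$ is positive on all of $\X$. Since $\nu$ is $S$-invariant, $\bx=\sum_k\bx_{s_k}/\nu$ and $\bu=\sum_k\bu_{s_k}/\nu$ satisfy \eqref{eq:ss1} and \eqref{eq:ss2}.
\end{proof}

Equation \eqref{eq:ss1} is the first of the nonlinear regulator equations \cite{Huang}, written for a linear plant. We solve it by stable inversion, as in \cite{Devasia}.

\begin{lemma}[Solution with a prescribed offset]\label{lem:inverse}
For every continuous $h:\X\to\R^q$, equation \eqref{eq:ss1} together with
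\begin{equation}\label{eq:offset}
\hat C\bx(s)=Hs-h(s)
\end{equation}
has exactly one continuous solution. It is
\begin{equation}\label{eq:series}
\begin{bmatrix}\bx(s)\\ \bu(s)\end{bmatrix}
=\begin{bmatrix}\hat\Pi\\ \hat\Gamma\end{bmatrix}s-\sum_{k\in\mathbb Z}N_k\,h(S^ks),
\end{equation}
where the $N_k$ are defined by the Laurent expansion on $|z|=1$
\[
\sum_kN_kz^k=\mathcal R(z)^{-1}\begin{bmatrix}0\\ I\end{bmatrix},\quad
\mathcal R(z)=\begin{bmatrix}\hat A-zI&\hat B\\ \hat C&0\end{bmatrix}.
\]
Moreover, $\|\bx-\hat\Pi\|_\X+\|\bu-\hat\Gamma\|_\X\le c\|h\|_\X$.
\end{lemma}

\begin{proof}
For small $\delta_0$, the function $\mathcal R^{-1}$ is analytic and uniformly bounded on a fixed annulus around the unit circle. Its Laurent coefficients are real and, by Cauchy's estimate, decay at a uniform exponential rate. The operator $\mathsf Sf=f\circ S$ is an invertible isometry on the continuous functions on $\X$. Substituting it into the Laurent series therefore gives a two-sided inverse of $\mathcal R(\mathsf S)$, of norm at most $c$. By \eqref{eq:regulator}, equations \eqref{eq:ss1} and \eqref{eq:offset} read
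\[
\mathcal R(\mathsf S)\,{\rm col}(\bx-\hat\Pi,\ \bu-\hat\Gamma)={\rm col}(0,-h),
\]
and the claims follow.
\end{proof}

If $h$ is continuous on $\R^{n_0}$, then \eqref{eq:series} converges locally uniformly and defines $\bx$ and $\bu$ on all of $\R^{n_0}$.

\subsection{Protocol Design and Minimax Analysis}

Fix a real vector $b$ with $(S,b)$ controllable, and put $G_1=I_q\otimes S$ and $G_2=I_q\otimes b$. Given a continuous offset $h$ on $\R^{n_0}$, take $(\bx,\bu)$ from \eqref{eq:series} and apply
\begin{equation}\label{eq:protocol}
\begin{split}
\xi(t)&=x(t)-\bx(\eta(t)),\\
\zeta(t+1)&=G_1\zeta(t)+G_2\hat C\xi(t),\\
u(t)&=K\xi(t)+K_\zeta\zeta(t)+\bu(\eta(t)).
\end{split}
\end{equation}
The state $\zeta$ is a standard internal model \cite{Huang}, driven by a computed output. The matrix $[K\ K_\zeta]$ is the linear quadratic gain, with identity weights, for the pair
\begin{equation}\label{eq:pair}
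\left(\begin{bmatrix}\hat A&0\\G_2\hat C&G_1\end{bmatrix},\ \begin{bmatrix}\hat B\\0\end{bmatrix}\right).
\end{equation}
This pair is stabilizable. Indeed, let $[p_1\ p_2]$ be an uncontrollable left eigenvector with eigenvalue $|z|\ge1$. Stabilizability of $(\hat A,\hat B)$ gives $p_2\ne0$, so $z$ is an eigenvalue of $S$. Then $[p_1\ \ p_2G_2]\mathcal R(z)=0$ forces $p_2G_2=0$, which contradicts controllability of $(G_1,G_2)$.

We call \eqref{eq:protocol} with $h=m$ the \emph{midrange protocol}. It is summarized in Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{Distributed midrange synchronization}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} $(S,H)$ and the follower's data and noise polytopes.
\State \textbf{Choose} $(\hat A,\hat B,\hat C)\in\Sigma$ and solve \eqref{eq:regulator}.
\State \textbf{Compute} the gain for \eqref{eq:pair} and the coefficients $N_k$.
\For{$t=0,1,\ldots$}
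\State Evaluate \eqref{eq:series} at $s=\eta(t)$, with $h=m$ from \eqref{eq:mid}.
\State Apply \eqref{eq:protocol}, exchange estimates, and update \eqref{eq:observer}.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Closed-loop error]\label{lem:loop}
The rule \eqref{eq:protocol} is a protocol, and it is linear if $h$ is linear. Its error satisfies
\[
\gamma\le\max_{\Delta\in\V}\|\Delta-h\|_\X+c\delta\,(\delta_C+\|h\|_\X).
\]
\end{lemma}

\begin{proof}
Fix $(A,B,C)\in\Sigma$ and let $\chi={\rm col}(\xi,\zeta)$. By \eqref{eq:ss1} and $\eta-x_0\to0$,
\[
\chi(t+1)=\mathcal A\chi(t)+{\rm col}(f(x_0(t)),0)+o(1),
\]
where $f=(A-\hat A)\bx+(B-\hat B)\bu$ and
\[
\mathcal A=\begin{bmatrix}A+BK&BK_\zeta\\G_2\hat C&G_1\end{bmatrix}.
\]
The gain depends continuously on $(\hat A,\hat B,\hat C)$. For small $\delta_0$, the matrix $\mathcal A$ is thus close to the Schur matrix obtained from the true system, and $\sum_{k\ge0}\|\mathcal A^k\|\le c$. This proves the first two claims. It also shows that $\chi(t)$ approaches the value at $s=x_0(t)$ of
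\begin{equation}\label{eq:response}
\sum_{k\ge0}\mathcal A^k\,{\rm col}\big(f(S^{-k-1}s),0\big).
\end{equation}

Split $f$ into the linear function $(A-\hat A)\hat\Pi+(B-\hat B)\hat\Gamma$ and a remainder. By Lemma~\ref{lem:inverse}, the remainder contributes to $\xi$ a function $\xi_h$ with $\|\xi_h\|_\X\le c\delta\|h\|_\X$. The linear part contributes ${\rm col}(\Xi,\Theta)s$ to \eqref{eq:response}, where $\|\Xi\|_\X\le c\delta$ and $\Theta S=G_1\Theta+G_2\hat C\Xi$.

The $j$th block of this equation is $\Theta_jS-S\Theta_j=b(\hat C\Xi)_j$. Multiply it by left and right eigenvectors of $S$ for the same eigenvalue. The left side vanishes, and the left eigenvector does not annihilate $b$. So $(\hat C\Xi)_j$ annihilates every eigenvector of $S$, and $\hat C\Xi=0$.

With $\Delta=C\hat\Pi-H$, the steady-state tracking error is therefore
\begin{multline*}
C(\bx+\Xi+\xi_h)-H\\=\Delta-h+(C-\hat C)(\bx-\hat\Pi+\Xi)+C\xi_h .
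\end{multline*}
The last two terms have norm at most $c\delta(\delta_C+\|h\|_\X)$. Now apply \eqref{eq:recurrence}.
\end{proof}

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:graph}--\ref{as:data} hold and let $\delta\le\delta_0$. Then
\[
|\gamma^*-d|\le c\,\delta\,\delta_C,\qquad |\glin-r|\le c\,\delta\,\delta_C .
\]
The midrange protocol has error at most $d+c\delta\delta_C$. The linear protocol \eqref{eq:protocol} with $h=M_c$ has error at most $r+c\delta\delta_C$.
\end{thm}

\begin{proof}
The upper bounds follow from Lemma~\ref{lem:loop} and \eqref{eq:sizes}.

For the lower bounds, consider a protocol with error $\gamma<\infty$. Take $(\bx,\bu)$ from Lemma~\ref{lem:average} and put $h=H-\hat C\bx$. Then $\|h\|_\X\le\gamma+\tau$, and uniqueness in Lemma~\ref{lem:inverse} gives $\|\bx-\hat\Pi\|_\X\le c(\gamma+\tau)$. For $\Delta=C\hat\Pi-H\in\V$,
\[
\Delta-h=(C\bx-H)-(C-\hat C)(\bx-\hat\Pi).
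\]
Hence
\begin{equation}\label{eq:lower}
\max_{\Delta\in\V}\|\Delta-h\|_\X\le(1+c\delta_C)(\gamma+\tau).
\end{equation}
The left side is at least $d$ by \eqref{eq:center}. For a linear protocol, $h$ is linear and the left side is at least $r$. Let $\tau\to0$ and use \eqref{eq:sizes}.
\end{proof}

Uncertainty in $(A,B)$ thus enters only the remainder. The lower bound for linear protocols also survives the addition of a noisy output sensor, once the data are more accurate than that sensor.

\begin{corollary}\label{cor:sensor}
In the setting of Theorem~\ref{thm:main}, let a linear protocol also read $y(t)+v(t)$ online. Take the worst case also over all sequences with $\|v(t)\|\le\bar v$. Then its error satisfies $\gamma\ge\min\{r-c\delta\delta_C,\ \bar v/2\}$.
\end{corollary}

\begin{proof}
For $(\hat A,\hat B,\hat C)$ with $v=0$ and $\eta=x_0$, the loop has a steady state $x=\Pi x_0$, $u=\Gamma x_0$. Call $C\in\Sigma_C$ hidden if $\|(C-\hat C)\Pi\|_\X\le\bar v$. For hidden $C$, the noise $v=(\hat C-C)\Pi x_0$ reproduces the same measurements, so $\|C\Pi-H\|_\X\le\gamma$.

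If every $C$ is hidden, then $(\Pi,\Gamma)$ satisfies \eqref{eq:ss1} and \eqref{eq:ss2}, and \eqref{eq:lower} applies. Otherwise, by convexity, some $C\in\Sigma_C$ has $\|(C-\hat C)\Pi\|_\X=\bar v$. Both this $C$ and $\hat C$ are hidden, so $\bar v\le2\gamma$.
\end{proof}

\begin{remark}[Implementation]
The midrange protocol does not use $\X$, so it needs no knowledge of the leader's amplitudes. It is causal, since every term of \eqref{eq:series} is computed from the current estimate $\eta(t)$. Truncating the series at $|k|\le L$ changes the error by at most $c\lambda^L\delta_C$ for some fixed $\lambda<1$. Hence $L=O(\log(1/\delta))$ preserves Theorem~\ref{thm:main}.
\end{remark}

\subsection{Loss of Accuracy under Linear Protocols}

Let $E$ be the space of row vectors $\R^{1\times n_0}$ with the norm $\|\cdot\|_\X$. It is the space of scalar leader signals, normed by their peak. Its \emph{Jung constant} is
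\[
J=\sup\ r(\W)/d(\W),
\]
taken over compact sets $\W\subset E$ with more than one point. Bohnenblust \cite{Bohnenblust} proved that $J\le2n_0/(n_0+1)$ for every norm in dimension $n_0$. Jung \cite{Jung} proved that $J=\sqrt{2n_0/(n_0+1)}$ for a Euclidean norm.

Both $r(\V)$ and $d(\V)$ are maxima over the $q$ rows, so $r\le Jd$. Theorem~\ref{thm:main} then gives
\begin{equation}\label{eq:jung}
\glin\le J\gamma^*+c\,\delta\,\delta_C .
\end{equation}
We now show that the factor $J$ cannot be lowered, even when the noise is random.

\begin{assumption}[Long experiment]\label{as:random}
The data are the first $\rho$ samples of a fixed bounded input-state record for which $\delta_Z\to0$ as $\rho\to\infty$, and
\[
\liminf_{\rho\to\infty}\ \frac1\rho\sum_{T<\rho,\ x(T)\in\mathcal U}\|x(T)\|>0
\]
for every nonempty open cone $\mathcal U\subset\R^n$. The samples $v(T)$ are independent and uniform on $\mathcal P_v=[-\bar v,\bar v]^q$, with $\bar v>0$.
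\end{assumption}

For example, take a controllable follower with $\mathcal P_w=\{0\}$, driven by a stabilizing feedback plus independent inputs uniform on a centered box. The support of the stationary state distribution contains a neighborhood of the origin. By the ergodic theorem, almost every such record satisfies the assumption.

Let $\bar\Pi$ solve \eqref{eq:regulator} for the true system.

\begin{thm}\label{thm:random}
Let Assumptions~\ref{as:graph}--\ref{as:random} hold, and let $\varepsilon>0$. There are $M,p>0$ such that the following hold for all large $\rho$.
\begin{enumerate}[i)]
\item With probability at least $1-\varepsilon$, we have $M^{-1}\le\rho\gamma^*\le\rho\glin\le M$, and the midrange protocol has error at most $(1+\varepsilon)\gamma^*$.
\item If $\bar\Pi$ has rank $n_0$, then, with probability at least $p$, we have $\gamma^*>0$ and $\glin\ge(J-\varepsilon)\gamma^*$.
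\end{enumerate}
\end{thm}

\begin{proof}
The rows of $C$ are constrained separately, by independent noises. Write row $j$ as $\bar C_j+(2\bar v/\rho)\vartheta$. It is consistent with the data exactly when $\vartheta$ lies in
\[
\mathcal K_j=\{\vartheta:\ \beta_T-\rho\le\vartheta x(T)\le\beta_T\ \text{ for all }T<\rho\}.
\]
Here the variables $\beta_T=\rho(\bar v+v_j(T))/(2\bar v)$ are independent and uniform on $[0,\rho]$.

Let $\Q=\{\vartheta:\vartheta a_l\le1,\ l=1,\ldots,L\}$ be any bounded polytope, written without redundant inequalities. Put $\sigma(x)=\max_{\vartheta\in\Q}\vartheta x$, so that $\sigma(a_l)=1$, and let $\bar\sigma=\sup_T\sigma(\pm x(T))$. We compare $\mathcal K_j$ with multiples of $\Q$.

\emph{Inner bound.} The inclusion $\alpha\Q\subseteq\mathcal K_j$ is the event
\[
\mathcal E(\alpha):\quad \alpha\sigma(x(T))\le\beta_T\le\rho-\alpha\sigma(-x(T))\quad\forall T<\rho .
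\]
For large $\rho$, its probability is at least $(1-2\alpha\bar\sigma/\rho)^\rho$, which tends to $e^{-2\alpha\bar\sigma}$.

\emph{Outer bound.} Fix $\tau>0$. Choose disjoint open cones $\mathcal U_l\ni a_l$, not containing $0$, on which $\sigma(a_l-x/\sigma(x))\le\tau/(1+\tau)$. Let $\mathcal F_l(\alpha)$ be the event that $x(T)\in\mathcal U_l$ and $\beta_T\le\alpha\sigma(x(T))$ for some $T<\rho$. If all these events occur, then
\begin{equation}\label{eq:outer}
\mathcal K_j\subseteq(1+\tau)\alpha\Q .
\end{equation}
To see this, take $\vartheta\in\mathcal K_j$, choose $l$ to maximize $g=\vartheta a_l$, and let $x$ be the state supplied by $\mathcal F_l(\alpha)$. Since $\vartheta\in g\Q$,
\[
g=\frac{\vartheta x}{\sigma(x)}+\vartheta\Big(a_l-\frac{x}{\sigma(x)}\Big)\le\alpha+\frac{g\tau}{1+\tau},
\]
which gives \eqref{eq:outer}.

By Assumption~\ref{as:random}, there is $\mu>0$ with $\sum_{T<\rho,\,x(T)\in\mathcal U_l}\sigma(x(T))\ge\mu\rho$ for every $l$ and all large $\rho$. So, for large $\rho$, the event $\mathcal F_l(\alpha)$ fails with probability at most $e^{-\mu\alpha}$.

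\emph{Proof of i).} Use the inner bound with small $\alpha$ and the outer bound with large $\alpha$. With probability at least $1-\varepsilon$, every $\mathcal K_j$ lies between two fixed positive multiples of $\Q$. On this event, $\delta_C=O(1/\rho)$ and $\delta\delta_C=o(1/\rho)$. Apply Theorem~\ref{thm:main} with the true system as the chosen point of $\Sigma$. The $j$th rows of $\V$ then form the set $(2\bar v/\rho)\mathcal K_j\bar\Pi$. Since $\bar\Pi\ne0$, both $d$ and $r$ are of exact order $1/\rho$. Finally, for any chosen point, Theorem~\ref{thm:main} bounds the error of the midrange protocol by $\gamma^*+2c\delta\delta_C$.

\emph{Proof of ii).} The functionals $r$ and $d$ are monotone, continuous in the Hausdorff metric, and unchanged by translations and convex hulls. The map $\vartheta\mapsto\vartheta\bar\Pi$ is onto $E$. We can therefore choose $\Q$ and $\tau$ with
\[
r(\Q\bar\Pi)>(J-\varepsilon)(1+\tau)^2\,d(\Q\bar\Pi).
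\]
Given $\mathcal E(1)$, the $\beta_T$ are independent and uniform on intervals that start at $\sigma(x(T))$ and have length at most $\rho$. The events $\mathcal F_l(1+\tau)$ involve disjoint sets of samples. So they are conditionally independent, and for large $\rho$ each has conditional probability at least $1-e^{-\mu\tau}$. Hence
\[
\Q\subseteq\mathcal K_j\subseteq(1+\tau)^2\Q\quad\text{for all }j
\]
with a probability whose lower limit is at least $[e^{-2\bar\sigma}(1-e^{-\mu\tau})^L]^q>0$. On this event the remainders in Theorem~\ref{thm:main} are $o(1/\rho)$, and the claim follows.
\end{proof}

\begin{remark}[The rank condition]
For $q=1$, every controllable follower of order $n\ge n_0$ that satisfies Assumption~\ref{as:follower} has ${\rm rank}\,\bar\Pi=n_0$. Indeed, in controller canonical form, $\bar\Pi$ maps the eigenvector of $S$ for $\lambda$ to a multiple of ${\rm col}(1,\lambda,\ldots,\lambda^{n-1})$. This multiple is nonzero because $\bar C\bar\Pi=H$ and $(S,H)$ is observable. For any $q$, the delay line with $x(t)={\rm col}(u(t-1),\ldots,u(t-n_0))$ and $y(t)=u(t-1)$ has $\bar\Pi={\rm col}(H,HS^{-1},\ldots,HS^{1-n_0})$, which has rank $n_0$. Thus the factor $J$ in \eqref{eq:jung} is sharp for every leader.
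\end{remark}

\subsection{A Dichotomy for Leaders}

It remains to see how $J$ depends on the leader. We take $\X$ to be the closure of one orbit. This is the case most favorable to linear protocols, since their gains can be tuned to that orbit.

\begin{thm}\label{thm:gap}
Let Assumption~\ref{as:leader} hold, and let $\X$ be the closure of an orbit $\{S^t\bar s:t\ge0\}$.
\begin{enumerate}[i)]
\item If $S^{n_0}=\pm I$, then $J=1$.
\item Otherwise, $J\ge9/8$.
\item If the orbit is not periodic, then $J\ge2/\sqrt3$, with equality when $n_0=2$.
\item If $I+S+\cdots+S^{n_0}=0$, then $J=2n_0/(n_0+1)$.
\item If the eigenvalues of $S$ are $e^{\pm\mathrm j\omega_l}$, $l=1,\ldots,k$, with $\omega_1,\ldots,\omega_k,\pi$ rationally independent, then $J>2-4/(k+1)$.
\end{enumerate}
\end{thm}

\begin{proof}
Let $\Lambda$ be the spectrum of $S$. Since the orbit spans $\R^{n_0}$, evaluation along it identifies $E$ isometrically with the real sequences $\sum_{\lambda\in\Lambda}k_\lambda\lambda^t$, $t\ge0$, under the supremum norm.

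\emph{Proof of i).} By counting dimensions, $E$ consists of all sequences with $f(t+n_0)=\pm f(t)$, where the sign is that of $S^{n_0}$. The pointwise midrange of a compact set of such sequences is again such a sequence. Hence $r(\W)=d(\W)$ for every $\W$.

\emph{Proof of ii).} We first find $\lambda_1,\lambda_2,\lambda_3\in\Lambda$, not necessarily distinct, with
\begin{equation}\label{eq:triple}
e^{\mathrm j\omega}:=\lambda_1\lambda_2\lambda_3\notin\Lambda .
\end{equation}
Suppose there are none, and fix $\lambda\in\Lambda$. Since $\bar\lambda\in\Lambda$, the finite set $\bar\lambda\Lambda$ is closed under multiplication, so it is the group of $n_0$th roots of unity. All eigenvalues then have the same $n_0$th power. This power equals its conjugate, so $S^{n_0}=\pm I$, a contradiction.

For a phase $\alpha$, define the compact set $\W_\alpha\subset E$ by
\[
\W_\alpha=\Big\{\tfrac13\textstyle\sum_{l=1}^3{\rm Re}(e^{\mathrm j\theta_l}\lambda_l^t):\ \theta_1+\theta_2+\theta_3\equiv\alpha\Big\},
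\]
with congruences modulo $2\pi$. Put $\phi_t=\alpha+\omega t$ and
\[
\psi(\phi)=\max\Big\{\tfrac13\textstyle\sum_{l=1}^3\cos\theta_l:\ \theta_1+\theta_2+\theta_3\equiv\phi\Big\}.
\]
At time $t$, the largest value of a member of $\W_\alpha$ is $\psi(\phi_t)$. Adding $\pi$ to each angle shows that the smallest is $-\psi(\phi_t+\pi)$.

We claim that
\begin{equation}\label{eq:psi}
\psi(\phi)=\cos(\phi/3)\qquad\text{for }|\phi|\le\pi .
\end{equation}
Equal angles give $\psi(\phi)\ge\cos(\phi/3)\ge1/2$. At a maximizer, the three sines are equal. If two cosines differed, they would be opposite, and the mean would be at most $1/3$. So all three angles are congruent, and $\phi/3$ is the best of the three possible common values. This proves \eqref{eq:psi}.

The function $\psi(\phi)+\psi(\phi+\pi)$ has period $\pi$. On $[0,\pi]$ it equals $\cos\frac\phi3+\cos\frac{\pi-\phi}3\le\sqrt3$. Hence $d(\W_\alpha)\le\sqrt3/2$. With $r_0=J\sqrt3/2$, there is therefore $h\in E$, depending on $\alpha$, such that for all $t$
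\begin{equation}\label{eq:two}
\psi(\phi_t)-h(t)\le r_0,\qquad \psi(\phi_t+\pi)+h(t)\le r_0 .
\end{equation}

Let $\kappa(\phi)=\max\{0,\cos\phi\}$. Multiply the two inequalities by $\kappa(\phi_t)$ and $\kappa(\phi_t+\pi)$, add them, and average over $t$. The averages exist because $\phi_t$ is periodic or equidistributed modulo $2\pi$. The terms containing $h$ add up to
\begin{equation}\label{eq:cross}
-h(t)\,[\kappa(\phi_t)-\kappa(\phi_t+\pi)] .
\end{equation}
The bracket equals $\cos(\alpha+\omega t)$, and $e^{\pm\mathrm j\omega}\notin\Lambda$. So \eqref{eq:cross} has mean zero, and the averaged inequality does not involve $h$. Integrating it over $\alpha$, by dominated convergence, gives
\begin{equation}\label{eq:integral}
\int_{-\pi}^{\pi}\psi\kappa\,d\phi\le r_0\int_{-\pi}^{\pi}\kappa\,d\phi .
\end{equation}
The right side is $2r_0=\sqrt3J$. The left side is
\[
\int_{-\pi/2}^{\pi/2}\cos\frac\phi3\cos\phi\,d\phi=\frac34\sin\frac{2\pi}3+\frac32\sin\frac\pi3=\frac{9\sqrt3}8 .
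\]
Thus $J\ge9/8$.

\emph{Proof of iii).} Some $\lambda_0\in\Lambda$ is not a root of unity. Let $\lambda$ be the power of $\lambda_0$ in $\Lambda$ with the largest exponent, and take $\lambda_1=\lambda_2=\lambda_3=\lambda$ in \eqref{eq:triple}. By maximality and conjugate symmetry, $e^{\mathrm jk\omega}\notin\Lambda$ for every integer $k\ne0$. So \eqref{eq:cross} has mean zero, and \eqref{eq:integral} holds, for every nonnegative trigonometric polynomial $\kappa$. Fej\'er kernels of growing order give $r_0\ge\psi(0)=1$, that is, $J\ge2/\sqrt3$. For $n_0=2$, the space $E$ is a Euclidean plane, and Jung's theorem gives equality.

\emph{Proof of iv).} Here $E$ consists of the sequences with period $L=n_0+1$ and mean zero. Let $f_l$ be the indicator of $t\equiv l \pmod L$ minus $1/L$. The set $\{f_l\}$ has half-diameter $1/2$. Every $h\in E$ has $h(l)\le0$ for some $l$, so the radius is at least $1-1/L$. The ratio meets Bohnenblust's bound.

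\emph{Proof of v).} We use Hadamard matrices, as Dol'nikov did for $\ell_1^n$ \cite{Dolnikov}. Let $L$ be the power of two with $L\le k+1<2L$. Let $(\epsilon_{il})$ be the Sylvester--Hadamard matrix of order $L$ without its constant column, and put $f_i(t)=\sum_{l=1}^{L-1}\epsilon_{il}\cos\omega_lt$. Two rows differ in $L/2$ places, so $\{f_i\}$ has half-diameter at most $L/2$.

By Kronecker's theorem, the norm of $E$ is a maximum over $k$ independent phases. For each $i$, set the $l$th phase factor to $\epsilon_{il}$ if $l<L$, and to $\epsilon_{i1}$ otherwise. At this point $f_i$ equals $L-1$. The columns sum to zero, so the values of any $h\in E$ at these $L$ points sum to zero. The radius is thus at least $L-1$, and $J\ge2-2/L>2-4/(k+1)$.
\end{proof}

\begin{remark}[The gap]
Spaces with Jung constant one were characterized by Davis \cite{Davis}. General norms can have Jung constants arbitrarily close to one, so the gap in ii) is due to the orbit structure. The test \eqref{eq:triple} is the usual test for cosets, and the gap resembles Saeki's gap for norms of idempotent measures \cite{Saeki}. The leader in the example of \cite{Li} has $S^2=-I$ and is one of the exceptions in i). If its initial state may lie anywhere on the unit circle, however, then $J=2/\sqrt3$.
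\end{remark}

\begin{remark}[Comparison]
If $\Sigma_C$ is replaced by a centrally symmetric set, then $r=d$. The loss of linear protocols is therefore invisible, to leading order, with the ellipsoids produced by quadratic noise bounds.

The design in \cite{Li} uses the outer set $\{(Y-V)X^\dagger\}$, where $X^\dagger$ is the pseudoinverse. Let $V$ range over all noise sequences in $[-\bar v,\bar v]^q$. The interval of predicted outputs at a state $x$ then has half-width
\[
\bar v\|X^\dagger x\|_1\ge\bar v\|x\|/\max_T\|x(T)\| ,
\]
which does not tend to zero along a bounded record. In contrast, Theorem~\ref{thm:random} certifies an error of order $1/\rho$. That rate is known for the size of membership sets \cite{Bai,LiSM}. What is added here is its attainment in closed loop with the optimal leading factor.

If $y$ is measured exactly online, internal-model designs give zero error \cite{LiuIM,Bisoffi}, and Problem~\ref{prob} does not arise. If the online sensor has the same noise bound as the offline one, linear designs of this kind are subject to Corollary~\ref{cor:sensor}.
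\end{remark}

\section{Numerical Example}

The following example can be checked by hand. Let $S$ be the rotation by $\pi/3$, let $H=[1\ 0]$, and let $\X$ be the orbit of ${\rm col}(1,0)$. Then $y_0(t)=\cos(\pi t/3)$, up to a time shift. The follower has state $x(t)={\rm col}(u(t-1),u(t-2))$, and $\mathcal P_w=\{0\}$, $\mathcal P_v=[-0.01,0.01]$. The data are
\begin{gather*}
U=\begin{bmatrix}0.5&-0.5&0\end{bmatrix},\qquad
X=\begin{bmatrix}1&0.5&-0.5\\0.5&1&0.5\end{bmatrix},\\
Y=\begin{bmatrix}1.008&0.492&-0.492\end{bmatrix}.
\end{gather*}

\subsubsection{The error polytope}
The set $\Sigma_C$ is the triangle with vertices $[1.004\ \ 0]$, $[1\ \ {-0.004}]$, and $[0.996\ \ 0.004]$. Take $\hat C=[1\ 0]$. Multiplication by $(-1)^t$ turns leader signals into zero-mean sequences of period three. It turns the vertices of $\V$ into the three cyclic shifts of $10^{-3}(4,-2,-2)$. Hence
\[
d=0.003,\qquad r=0.004,\qquad m(x_0(t))=0.001\cos\pi t .
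\]
The midrange protocol thus injects the third harmonic of the leader.

\subsubsection{Comparison of protocols}
At a vertex $[C_1\ C_2]$, the injection subtracts $0.001(C_1-C_2)$ from the corresponding sequence. Since $C_1-C_2$ is $1.004$ or $0.992$, the worst-case error is $0.003008$. The linear protocol with $h=M_c=0$ has error $0.004$.

In this example $\|\bx-\hat\Pi\|_\X=\|h\|_\X$ and $\|C-\hat C\|\le0.008$, so \eqref{eq:lower} holds with the factor $1.008$. This gives the lower bounds in Table~\ref{tab}. Every linear protocol, with or without the noisy sensor, has a worst-case error more than $31\%$ above that of the midrange protocol.

\begin{table}[t]
\centering
\caption{Worst-case ultimate synchronization error}\label{tab}
\begin{tabular}{lcc}
\toprule
Class of protocols&Lower bound&Attained\\
\midrule
Linear&$0.003968$&$0.004000$\\
Linear, with noisy output sensor&$0.003968$&$0.004000$\\
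All causal, without output sensor&$0.002976$&$0.003008$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions}

We have determined the minimax synchronization error, up to a second-order term, for square followers that have no zeros on the unit circle, a small consistent set, and no online output measurement. It is half the diameter of the error polytope, and the midrange protocol attains it. Linear protocols attain the Chebyshev radius, which can be larger by the Jung constant of the leader. On a single orbit this constant is either $1$ or at least $9/8$. The best possible value in place of $9/8$ is at most $2/\sqrt3$, and we have not determined it. Nonsquare followers, zeros on the unit circle, and online disturbances are not covered by the present analysis.

\end{document}
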